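# Polynomial copulas and minimal aggregate variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants depending only on $n$, the minimal variance of a sum of $d$ standard uniform random variables whose copula is a polynomial of degree at most $n$ in each variable. Degree two gives the FGM copulas. There, the results of Mutti and Semeraro yield a minimum of about $d/18$, and a minimal mean correlation of about one third of that of a joint mix. For every fixed $n\ge2$ we prove that the minimum has order $d^{2/\lfloor 4n/3\rfloor}$, except for $n=6,9,12,\dots$, where it has order $(d\log d)^{2/\lfloor 4n/3\rfloor}$. In particular, for $d\ge12$ an explicit cubic copula has aggregate variance at most $\sqrt d$, so that one more degree removes the factor one third as $d\to\infty$.

## 1 Introduction

How far dependence can reduce the variability of a sum with given marginals is a basic question in risk aggregation (see [11]). For standard uniform marginals the variability can be removed completely: in every dimension $d\ge2$ there is a joint mix, that is, a vector with constant sum [5]. Joint mixes are singular, however, and it is natural to ask how much of this reduction is available in a tractable class of densities.

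In [9], Mutti and Semeraro characterize the symmetric Bernoulli vectors whose sum is minimal in convex order, and study two classes of copulas built from them. Extremal mixture copulas contain joint mixes in even dimension. Farlie–Gumbel–Morgenstern (FGM) copulas do much worse. For even $d$, their minimal mean correlation is $-1/(3(d-1))$, against $-1/(d-1)$ for a joint mix. Equivalently, they lower the variance of the sum only from $d/12$ to $d/18$.

FGM copulas are exactly the copulas of degree at most two in each variable. We ask how far these values improve at higher degree. Copulas with cubic sections are studied in [10] and [14], and Bernstein copulas in [13]. In high dimension, extremal negative dependence has been investigated for exchangeable FGM copulas [3], generalized FGM copulas [4] and Sarmanov copulas [1]. These three works rely on a latent Bernoulli vector, as in [2]. Such a representation forces the variance to remain linear in $d$, and so does the representation of Bernstein copulas of fixed degree (Remark 1). We know of no earlier sublinear construction of fixed degree, and of no earlier growing lower bound for the full class of degree $n\ge3$.

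Our main result gives the exact order of the minimal variance for every fixed degree. The first cases are these.

| degree $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| order | $d$ | $d^{1/2}$ | $d^{2/5}$ | $d^{1/3}$ | $(d\log d)^{1/4}$ | $d^{2/9}$ | $d^{1/5}$ | $(d\log d)^{1/6}$ |

Thus linear growth is special to the FGM class, but no fixed degree gives bounded variance.

The lower bounds replace the uniform measure by other measures with the same first moments, which a polynomial density cannot distinguish. Moment matching is a classical device for lower bounds in statistics (see e.g. [8]). Here it yields a transport equation for the characteristic function of the sum. The cubic construction is inspired by spin squeezing [7], and its coefficients come from the exchangeable FGM copula of [3]. Higher degrees use a Padé-type approximation of the exponential.

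Section 2 collects the algebraic facts we need, and they are proved in Appendix A. Section 3 contains the main theorem and the cubic construction, with the longer proofs in Appendix B. Section 4 treats pairwise correlation, and Section 5 concludes.

## 2 Algebraic representation

Throughout, $n\ge2$ is fixed and $M=\lfloor4n/3\rfloor$. The letters $c,C$ denote positive constants that depend only on $n$, and $a\asymp b$ means $cb\le a\le Cb$. We write $\lambda$ for the uniform probability on $[-1,1]$ and $\Pi_k$ for the univariate polynomials of degree at most $k$. By $w\perp\Pi_k$ we mean that $\int wp\,d\lambda=0$ for all $p\in\Pi_k$.

**Definition 2.1.** The class $\mathcal C_{d,n}$ consists of the $d$-dimensional copulas that are polynomials of degree at most $n$ in each variable. We write $\boldsymbol U\in\mathcal C_{d,n}$ if the distribution function of $\boldsymbol U$ is in this class.

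Put $X_j=2U_j-1$ and $S=\sum_jX_j$, so that $\operatorname{Var}(\sum_jU_j)=\mathbb E[S^2]/4$. A vector $\boldsymbol U$ with uniform marginals belongs to $\mathcal C_{d,n}$ if and only if $\boldsymbol X$ has a polynomial density of degree at most $n-1$ in each variable. Densities on cubes are taken with respect to powers of $\lambda$.

**Proposition 2.1.** *Let $f$ be a polynomial probability density on $[-1,1]^m$ of degree at most $n-1$ in each variable. For bounded $w:[-1,1]\to\mathbb C$, put*
$$F(w)=\int f(\boldsymbol x)\prod_{j=1}^m w(x_j)\,d\lambda^m .$$
*If $w-w'\perp\Pi_{n-1}$, then $F(w)=F(w')$. If $|w|\le w'$, then $|F(w)|\le F(w')$.*

Let $\beta(x)=(1-x^2)^{2n}$ and $\beta_k=(-1)^k\beta^{(k)}$ for $0\le k\le2n$. Integration by parts gives, for smooth $w$,
$$\int w\beta_k\,d\lambda=\int w^{(k)}\beta\,d\lambda .\tag{2.1}$$
In particular, $\beta_k\perp\Pi_{k-1}$. The next proposition underlies the lower bounds, and the one after it underlies the constructions.

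**Proposition 2.2.** *Let $0\le L\le n-2$, $H=2n-1-L$ and $J=\{0,\dots,L\}\cup\{n,\dots,H\}$. There are non-zero real numbers $r_k$, $k\in J$, with $r_n=1$, such that for every real $\theta\ne0$*
$$e^{i\theta x}\sum_{k\in J}r_k(i\theta)^{n-k}\beta_k(x)\perp\Pi_{n-1}.$$

**Proposition 2.3.** *Let $n\ge3$ and $N=2n-M$. There are real polynomials $P\in\Pi_{n-1}$ and $A(z)=\sum_{k=N}^{n-1}a_kz^k$ such that*
$$P(z)=\exp\big(z+A(z)+O(z^M)\big),\qquad z\to0 .$$

**Example 1.** For $n=3$ and $L=1$, we have $(r_0,r_1,r_3,r_4)=(\frac12,-1,1,-\frac12)$. For $n=4$, we have $M=5$, $A(z)=-z^3/24$ and $P(z)=1+z+z^2/2+z^3/8$.

## 3 Minimal variance sums

Let
$$v_n(d)=\min_{\boldsymbol U\in\mathcal C_{d,n}}\operatorname{Var}(U_1+\dots+U_d).$$
The minimum exists by compactness, and $0<v_n(d)\le d/12$. If the class contains a vector whose sum is smallest in convex order, then $v_n(d)$ is the variance of that sum.

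**Theorem 3.1.** *Fix $n\ge2$ and let $M=\lfloor4n/3\rfloor$. For all $d\ge2$, with constants depending only on $n$,*
$$v_n(d)\asymp\begin{cases}(d\log d)^{2/M},&\text{if } n\in\{6,9,12,\dots\},\\ d^{2/M},&\text{otherwise.}\end{cases}$$

It suffices to consider large $d$. The theorem then follows from (3.1) and Propositions 3.1–3.4 below.

### 3.1 FGM copulas

The case $n=2$ is known. By [9, Section 4], the minimal mean correlation of an FGM copula is $-1/(3(d-1))$ for even $d$ and $-1/(3d)$ for odd $d$. Hence
$$v_2(d)=\frac d{18}\quad(d\text{ even}),\qquad v_2(d)=\frac{2d+1}{36}\quad(d\text{ odd}).\tag{3.1}$$

**Remark 1.** Suppose that the $U_j$ are conditionally independent given $(I_1,\dots,I_d)$, that the conditional law of $U_j$ depends only on $I_j$, and that each $I_j$ takes at most $k$ values. Given a value of probability $p$, the variable $U_j$ has Lebesgue density at most $1/p$, and hence variance at least $p^2/12$. Since $\sum p^3\ge k^{-2}$, we get $\operatorname{Var}(\sum_jU_j)\ge d/(12k^2)$. This covers the Bernoulli constructions of [1–4] and the Bernstein copulas of degree $k$. The copulas constructed below therefore have no such representation with $k$ bounded as $d\to\infty$.

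### 3.2 Cubic copulas

Let $y_j=\sqrt3\,x_j$, and let $e_k$ be the $k$-th elementary symmetric polynomial in $y_1,\dots,y_d$. Set $K=\lceil\sqrt d\,\rceil$ and
$$\gamma_l=\prod_{j=1}^l\frac{1-2j}{d-2j+1},\qquad \psi=\sum_{l=0}^{K-1}(K-l)\gamma_l\,e_{2l},\qquad\kappa=\frac{\|\partial\psi/\partial y_1\|^2}{\|\psi\|^2},$$
with norms in $L^2(\lambda^d)$. For even $d$, the $\gamma_l$ are the even-order parameters of the extreme negative dependence FGM copula of [3].

**Proposition 3.1.** *For $d\ge12$, the function*
$$f=\frac1{1+2\kappa}\bigg(\frac{\psi^2}{\|\psi\|^2}+2\kappa\prod_{j=1}^d\frac{3-y_j^2}{2}\bigg)$$
*is the density of $\boldsymbol X$ for an exchangeable $\boldsymbol U\in\mathcal C_{d,3}$ with $\operatorname{Var}(\sum_jU_j)\le\sqrt d$.*

*Proof.* The function $f$ is non-negative and has degree two in each variable. Write $\psi=\psi_0+y_1\psi_1$, where $\psi_0$ is even and $\psi_1$ is odd in $(y_2,\dots,y_d)$. The marginals of $\psi^2/\|\psi\|^2$ are then $1-\kappa+\kappa y^2$, so those of $f$ are uniform. The $e_k$ are orthogonal with $\|e_k\|^2=\binom dk$, and $\binom{d-1}{2l-1}=\frac{2l}d\binom d{2l}$. Thus $\kappa\le2K/d$.

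Let $Z=\sum_jy_j$. With $e_{-1}=0$, we have
$$Ze_k=(k+1)e_{k+1}+(d-k+1)e_{k-1}+\xi_k,\qquad \xi_k=\sum_j(y_j^2-1)\,e_{k-1}\big((y_l)_{l\ne j}\big).$$
The functions $1,y,y^2-1$ are orthogonal, with squared norms $1,1,\frac45$. Hence the $\xi_k$ are orthogonal to one another and to every $e_l$, and $\|\xi_k\|^2=\frac45k\binom dk$.

Since $(2l+1)\gamma_l+(d-2l-1)\gamma_{l+1}=0$, the coefficient of $e_{2l+1}$ in $Z\psi$ is $(2l+1)\gamma_l$ for $l<K$. Writing $w_l=\gamma_l^2\binom d{2l}$, we obtain
$$\|Z\psi\|^2\le\sum_{l<K}(2l+1)(d-2l)w_l+\frac{8K}5\|\psi\|^2\le2Kd\sum_{l<K}w_l+\frac{8K}5\|\psi\|^2 .$$
For $l\le K-2$ we have $4l+2\le4\sqrt d-2\le d$, and so
$$\frac{w_{l+1}}{w_l}=\frac{(2l+1)(d-2l)}{(2l+2)(d-2l-1)}\le1 .$$
Chebyshev's sum inequality now gives $\|\psi\|^2=\sum_{l<K}(K-l)^2w_l\ge\frac{K^2}3\sum_{l<K}w_l$.

Under the density $(3-y^2)/2$, the variable $y$ has mean $0$ and variance $3/5$. Therefore, under $f$,
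$$\mathbb E[Z^2]\le\frac{6d}K+\frac{8K}5+\frac{6\kappa d}5\le\frac{6d}K+4K\le10\sqrt d+4\le12\sqrt d .$$
Finally, $\operatorname{Var}(\sum_jU_j)=\mathbb E[Z^2]/12$. ∎

**Example 2.** For $d=10^4$, every FGM copula has aggregate variance above $555$. The copula of Proposition 3.1 has aggregate variance at most $100$.

### 3.3 Higher degrees and lower bounds

**Proposition 3.2.** *Let $n\ge4$. If $3\nmid n$, then $v_n(d)\le Cd^{2/M}$. If $3\mid n$, then $v_n(d)\le C(d\log d)^{2/M}$.*

The construction starts from the Fourier integral of a function of $S/\sigma$ and replaces each factor $e^{i\theta x_j}$ by $P(i\theta x_j)$. Informally, the remainder in Proposition 2.3 accumulates to $d/\sigma^M$, while the centered terms of $A$ typically accumulate only to $\sqrt d/\sigma^N$. Balancing these under the constraint $M+N=2n$ gives the number $4n/3$.

The next two propositions show that no other construction improves the order.

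**Proposition 3.3.** *If $n\ge3$, then $v_n(d)\ge c\,d^{2/M}$.*

**Proposition 3.4.** *If $n\in\{6,9,12,\dots\}$, then $v_n(d)\ge c\,(d\log d)^{2/M}$.*

## 4 Minimal pairwise correlation

Let $\bar\rho(\boldsymbol U)$ be the mean of the pairwise Pearson correlations. For uniform marginals it is also the mean Spearman's rho. Since
$$\operatorname{Var}\Big(\sum_jU_j\Big)=\frac d{12}\big(1+(d-1)\bar\rho(\boldsymbol U)\big),$$
the results of Section 3 give the following.

**Corollary 4.1.** *For fixed $n\ge2$,*
$$\min_{\boldsymbol U\in\mathcal C_{d,n}}\bar\rho(\boldsymbol U)=-\frac{1-\delta_n(d)}{d-1},$$
*where $\delta_n(d)\asymp d^{-1}(d\log d)^{2/M}$ for $n\in\{6,9,12,\dots\}$ and $\delta_n(d)\asymp d^{2/M-1}$ otherwise. Moreover, $\delta_2(d)\ge2/3$, whereas $\delta_3(d)\le12/\sqrt d$ for $d\ge12$.*

Averaging a copula over permutations of the coordinates preserves both its class and the law of the sum. Corollary 4.1 therefore also describes the smallest common correlation of an exchangeable copula in $\mathcal C_{d,n}$.

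## 5 Conclusion

The factor one third found in [9] for FGM copulas disappears asymptotically at degree three, and Theorem 3.1 gives the exact order of the remaining gap at every fixed degree. Our results concern the variance. We have not determined the leading constants for $n\ge3$, nor whether these classes contain a sum that is smallest in convex order.

## Appendix A. Proofs of Section 2

*Proof of Proposition 2.1.* Replace $w$ by $w'$ one coordinate at a time. Each difference vanishes by Fubini's theorem. The second claim follows from $f\ge0$. ∎

*Proof of Proposition 2.2.* The set $J$ has $n+1$ elements. Take $r_k$ proportional to $\prod_{l\in J\setminus\{k\}}(k-l)^{-1}$, with $r_n=1$. These are divided difference coefficients, so $\sum_kr_kp(k)=0$ for $p\in\Pi_{n-1}$. Taking falling factorials for $p$, we see that $R(t)=\sum_kr_kt^k$ is divisible by $(t-1)^n$.

For $p\in\Pi_{n-1}$, the function $p(x)e^{i\theta x}$ is annihilated by $(\partial_x-i\theta)^n$, and hence by $R(\partial_x/(i\theta))$. The claim follows from (2.1). ∎

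*Proof of Proposition 2.3.* Let $(l)_k=l(l-1)\cdots(l-k+1)$. For $l\ge n$, the coefficient of $z^l/l!$ in $e^z(1+A(z))$ is
$$1+(l)_N\sum_{k=N}^{n-1}a_k\,(l-N)_{k-N}.$$
As a function of $l$, the sum is an arbitrary real polynomial of degree less than $n-N=M-n$. By interpolation, we can make these coefficients vanish for $l=n,\dots,M-1$. Then $e^z(1+A(z))=P(z)+O(z^M)$ with $P\in\Pi_{n-1}$. Since $2N\ge M$, we also have $1+A(z)=e^{A(z)}+O(z^M)$. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Proposition 3.2

We have $3\le N<M\le2N$, with $M=2N$ exactly when $3\mid n$. Let $\sigma=Kd^{1/M}$ if $3\nmid n$, and $\sigma=K(d\log d)^{1/M}$ if $3\mid n$. The constant $K\ge1$ is chosen below. For large $d$,
$$\sigma^M\ge Kd,\qquad\sigma^{2N}\ge Kd\log d,\qquad\sigma^N=o(d).\tag{B.1}$$

**Step 1: a kernel.** Let $g(s)=\sum_{l=-1}^1\operatorname{sinc}^4(s/4+l\pi/2)$, where $\operatorname{sinc}t=\sin t/t$. The function $g$ is even, $g(s)\asymp(1+|s|)^{-4}$, and its Fourier transform $\hat g$ is supported in $[-1,1]$. If $\phi$ is bounded and holomorphic on $|\tau|<3$, then
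$$\Big|\frac1{2\pi}\int\hat g(\tau)\phi(\tau)e^{i\tau s}\,d\tau\Big|\le C\|\phi\|_\infty\,g(s).\tag{B.2}$$
To see this, multiply $\phi$ by a fixed smooth cutoff that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. By Cauchy's estimates and four integrations by parts, the inverse transform of the product is at most $C\|\phi\|_\infty(1+|s|)^{-4}$ in modulus. Its convolution with $g$ satisfies a bound of the same form, which is (B.2).

**Step 2: a polynomial approximation.** Put $\mu_k=\int x^kd\lambda$ and $A_0(z)=\sum_ka_k\mu_kz^k$, which is an even polynomial. Define
$$\ell_\theta(x)=P(i\theta x)e^{-A_0(i\theta)},\qquad q(\boldsymbol x)=\frac1{2\pi}\int\hat g(\tau)\prod_{j=1}^d\ell_{\tau/\sigma}(x_j)\,d\tau .$$
The polynomial $q$ is symmetric and has degree at most $n-1$ in each variable. For real $\theta$ we have $\overline{\ell_\theta(x)}=\ell_{-\theta}(x)=\ell_\theta(-x)$, so $q$ is real and $q(-\boldsymbol x)=q(\boldsymbol x)$.

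Let $Y=\max_{N\le k<n}|\sum_j(x_j^k-\mu_k)|$. By Proposition 2.3, the product in the integral equals $\exp(i\tau S/\sigma+\Delta(\tau))$, where $\Delta$ is holomorphic on $|\tau|<3$ and
$$|\Delta|\le C(Y/\sigma^N+d/\sigma^M).$$
Apply (B.2) to $e^\Delta-1$ and to $e^\Delta$. We find $\delta,C_1>0$, independent of $K$, such that for $K\ge1/\delta$ and large $d$,
$$0\le q\le2g(S/\sigma)\ \text{ if }Y\le\delta\sigma^N,\qquad |q|\le C_1e^{C_1Y/\sigma^N}\ \text{ on the whole cube.}$$

**Step 3: positivity.** Fix $K\ge\max(1,1/\delta,32/\delta^2)$. Let $\eta=\delta\sigma^N/(4d)$, which tends to zero, and put
$$\omega(\boldsymbol x)=\sum_{k=N}^{n-1}\sum_{\pm}\prod_{j=1}^d\big(1\pm\eta(x_j^k-\mu_k)\big).$$
All the products are positive, and the marginals of $\omega$ equal the constant $2(n-N)$. Since $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, we have $\omega\ge e^{\eta Y-d\eta^2}$.

If $Y>\delta\sigma^N$ and $d$ is large, (B.1) gives
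$$d\eta^2\le\eta Y/4,\qquad C_1Y/\sigma^N\le\eta Y/4,\qquad\eta Y/2\ge4\log d .$$
Hence $|q|\le d^{-3}\omega$ in this region. Thus $\tilde q=q+d^{-3}\omega$ satisfies, on the whole cube,
$$0\le\tilde q\le2g(S/\sigma)+2d^{-3}\omega .$$
Under $\lambda^d$, the Lebesgue density of $S$ is at most $\frac1{2\pi}\int|\operatorname{sinc}t|^d\,dt\le C/\sqrt d$. Therefore
$$\int S^2\tilde q\,d\lambda^d\le C\sigma^3/\sqrt d .\tag{B.3}$$

**Step 4: uniform marginals.** Each marginal of $q$ is the even polynomial
$$x\mapsto\frac\sigma{2\pi}\int_{-1/\sigma}^{1/\sigma}\hat g(\sigma\theta)\,\ell_\theta(x)\,\varphi(\theta)^{d-1}d\theta,\qquad\varphi(\theta)=\int\ell_\theta\,d\lambda=1-\frac{\theta^2}6+O(|\theta|^3).$$
On this range $|\varphi(\theta)|\le e^{-\theta^2/12}$, so the coefficient of $x^k$ is $O(\sigma d^{-(k+1)/2})$. Since $\sigma=o(\sqrt d)$, dominated convergence shows that the constant coefficient is asymptotic to a positive multiple of $\sigma/\sqrt d$.

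It follows that $\int\tilde q\,d\lambda^d\asymp\sigma/\sqrt d$. It also follows that the density $\tilde f=\tilde q/\int\tilde q\,d\lambda^d$ has marginals $1+p$, where $p\in\Pi_{n-1}$ is even, $\int p\,d\lambda=0$, and $|p|\le\alpha:=C/d$. Then
$$f=\frac1{1+\alpha}\Big(\tilde f+\alpha\prod_{j=1}^d\big(1-p(x_j)/\alpha\big)\Big)$$
is a density of the required degree with uniform marginals. Under the product density the coordinates are independent and centered. By (B.3), $\int S^2f\,d\lambda^d\le C\sigma^2+\alpha d=O(\sigma^2)$. ∎

### B.2 Proofs of Propositions 3.3 and 3.4

Fix $L,H$ and $r_k$ as in Proposition 2.2. Let $\boldsymbol U\in\mathcal C_{d,n}$, $v=\mathbb E[S^2]$ and $m=\lfloor d/2\rfloor$. We may assume that $\boldsymbol U$ is exchangeable and that $d$ is large.

**Conditioning.** For $0\le k\le L$, let
$$D_k=\sum_{j=1}^m\big(\beta_k(X_j)-\beta_k(X_{m+j})\big).$$
By exchangeability, multiplying the summands by independent random signs does not change the law of $D_k$. Hoeffding's inequality [6] then gives $\mathbb P(|D_k|>t)\le2e^{-ct^2/m}$. Hence $\mathbb E\,e^{|\boldsymbol D|^2/(Cm)}\le2$ for a suitable $C$.

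We can therefore fix values of $X_{m+1},\dots,X_d$, with positive marginal density, at which the conditional mean of $S^2/v+\frac12e^{|\boldsymbol D|^2/(Cm)}$ is at most $2$. Let $f$ be the conditional density of $(X_1,\dots,X_m)$. Proposition 2.1 applies to $f$. From now on, $S$ is $X_1+\dots+X_m$ plus a constant.

Put $b_k=\frac1m\sum_{j\le m}\beta_k(X_{m+j})$, which is now a fixed number. For all $\boldsymbol t\in\mathbb R^{L+1}$,
$$\mathbb E_f[S^2]\le2v,\qquad\mathbb E_f\,e^{\boldsymbol t\cdot\boldsymbol D}\le4e^{Cm|\boldsymbol t|^2},\qquad b_0\ge c.\tag{B.4}$$
The second bound follows from $\boldsymbol t\cdot\boldsymbol D\le|\boldsymbol D|^2/(Cm)+Cm|\boldsymbol t|^2/4$. For the third, the probability densities in $\Pi_{n-1}$ form a compact set, so $\mathbb E_f\beta(X_j)\ge c$ for $j\le m$, while $\mathbb E_fD_0=O(\sqrt m)$.

**Perturbation.** Choose a constant $\varepsilon_*>0$ such that
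$$\nu=1+s\beta_n+\sum_{k=n+1}^H\varepsilon_k\beta_k\ge\tfrac12\qquad\text{whenever } s,\varepsilon_k\in[-\varepsilon_*,\varepsilon_*].$$
For $\boldsymbol z\in\mathbb C^{L+1}$, let $\zeta=\sum_{k\le L}z_k\beta_k$ and
$$\Phi(\theta,\boldsymbol z,s,\boldsymbol\varepsilon)=\mathbb E_f\Big[e^{i\theta S}\prod_{j=1}^m(\nu+\zeta)(X_j)\Big].$$
Let $G(\theta,\boldsymbol z,s)$ be the average of $\Phi$ over $\boldsymbol\varepsilon\in[-\varepsilon_*,\varepsilon_*]^{H-n}$. Finally, with $C$ sufficiently large, put
$$\boldsymbol r(\theta)=\big(r_k(i\theta)^{n-k}\big)_{0\le k\le L},\qquad\Gamma(\boldsymbol z)=\exp\Big(m\sum_{k\le L}|b_kz_k|+Cm|\boldsymbol z|^2\Big).$$

**Lemma B.1.** *Let $\theta$ and $s$ be real, with $|s|\le\varepsilon_*$.*

1. *$G(\cdot,\boldsymbol0,s)$ is a characteristic function. For real $\boldsymbol z$ with $|\boldsymbol z|\le c$, we have $|G(\theta,\boldsymbol z,s)|\le G(0,\boldsymbol z,0)$.*
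2. *$|G(\theta,\boldsymbol z,0)-G(0,\boldsymbol z,0)|\le C|\theta|\sqrt v\,\Gamma(\boldsymbol z)$.*
3. *$|G(\theta,\boldsymbol z+\boldsymbol z',0)-e^{m\boldsymbol b\cdot\boldsymbol z'}G(\theta,\boldsymbol z,0)|\le C\sqrt m\,|\boldsymbol z'|\,\Gamma(\boldsymbol z)\Gamma(\boldsymbol z')$.*
4. *If $0<|\theta|\le1$, then*
$$|G(\theta,\boldsymbol z,s)-G(\theta,\boldsymbol z-s\boldsymbol r(\theta),0)|\le C|s||\theta|^{n-H}\,\Gamma(\boldsymbol z)\Gamma(s\boldsymbol r(\theta)).$$

*Proof.* We have $\nu-1\perp\Pi_{n-1}$. By Proposition 2.1, $f\prod_j\nu(x_j)$ is a probability density. If $\nu+\zeta\ge0$, then also $|\Phi|\le F(\nu+\zeta)=F(1+\zeta)=G(0,\boldsymbol z,0)$. This proves Point 1.

Let $\mathbb E_s$ denote expectation when $\boldsymbol\varepsilon$ is uniform and, given $\boldsymbol\varepsilon$, the vector $(X_1,\dots,X_m)$ has the density just described. Then
$$G(\theta,\boldsymbol z,s)=e^{m\boldsymbol b\cdot\boldsymbol z}\,\mathbb E_s[e^{i\theta S}W_{\boldsymbol z}],\qquad W_{\boldsymbol z}=e^{-m\boldsymbol b\cdot\boldsymbol z}\prod_j(1+\zeta/\nu)(X_j).$$
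We have $|\nu+\zeta|^2/\nu\le\nu+2\operatorname{Re}\zeta+C|\boldsymbol z|^2$, and $1+2\operatorname{Re}\zeta+C|\boldsymbol z|^2\ge0$. Proposition 2.1, the inequality $1+t\le e^t$ and (B.4) give
$$\mathbb E_s\big[|W_{\boldsymbol z}|^2\,\big|\,\boldsymbol\varepsilon\big]\le e^{-2m\operatorname{Re}(\boldsymbol b\cdot\boldsymbol z)}F\big(1+2\operatorname{Re}\zeta+C|\boldsymbol z|^2\big)\le4e^{C'm|\boldsymbol z|^2}.\tag{B.5}$$
Point 3 follows from (B.5) and Cauchy's estimate on discs of radius $m^{-1/2}$, applied to the entire function $\boldsymbol z\mapsto\mathbb E_0[e^{i\theta S}W_{\boldsymbol z}]$.

When $s=0$, we even have $\nu-1\perp\Pi_n$. Expand $S^2$ into monomials. If $x_j$ has degree at most one in a monomial, the factor $\nu(x_j)$ can be replaced by $1$ in the corresponding integral. At most one factor $\nu$ remains, and its average over $\boldsymbol\varepsilon$ is $1$. Thus $\mathbb E_0[S^2]=\mathbb E_f[S^2]\le2v$. Point 2 follows from $|e^{i\theta S}-1|\le|\theta S|$, (B.5) and the Cauchy–Schwarz inequality.

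The function $\Phi$ is a polynomial in $(\boldsymbol z,s,\boldsymbol\varepsilon)$. By Propositions 2.1 and 2.2, it satisfies
$$\partial_s\Phi+\boldsymbol r(\theta)\cdot\nabla_{\boldsymbol z}\Phi=-\sum_{k=n+1}^Hr_k(i\theta)^{n-k}\,\partial_{\varepsilon_k}\Phi .$$
The average of $\partial_{\varepsilon_k}\Phi$ over $\boldsymbol\varepsilon$ is a difference of boundary terms, of modulus at most $\sup_{\boldsymbol\varepsilon}|\Phi|/\varepsilon_*$. This supremum is bounded by means of (B.5). Integrating the averaged equation along $t\mapsto(\boldsymbol z-(s-t)\boldsymbol r(\theta),t)$, from $0$ to $s$, proves Point 4. ∎

We now consider sequences of copulas with $d\to\infty$, and omit the index of the sequence.

**Lemma B.2.** *If $\theta>0$, $\theta\to0$ and $v\theta^2\to0$, then*
$$B:=\sum_{k\le L}|b_k|\theta^{-k}=O\big(m^{-1/2}\theta^{-L}+m^{-1}\theta^{-H}\big).$$

*Proof.* Otherwise, pass to a subsequence along which the ratio of the two sides tends to infinity. Put $s=1/(m\theta^nB)$. Then $s\theta^{n-H}\to0$, and in particular $s\to0$. For each fixed real $\tau$, we have $\sqrt m\,s|\boldsymbol r(\tau\theta)|\to0$, and $\Gamma(s\boldsymbol r(\tau\theta))$ is bounded.

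Along a further subsequence, the polynomials
$$ms\,\boldsymbol b\cdot\boldsymbol r(\tau\theta)=\sum_{k\le L}r_k\frac{b_k\theta^{-k}}B(i\tau)^{n-k}$$
converge to a non-zero polynomial $Q_*(\tau)$. It is divisible by $\tau^2$, because $L\le n-2$. Points 4, 3 and 2 of Lemma B.1, in this order, give
$$G(\tau\theta,\boldsymbol0,\pm s)\longrightarrow e^{\mp Q_*(\tau)},\qquad\tau\in\mathbb R .$$
By Lévy's continuity theorem, both $e^{Q_*}$ and $e^{-Q_*}$ are characteristic functions. They must have modulus one, so they belong to point masses. Then $Q_*$ is linear, a contradiction. ∎

*Proof of Proposition 3.3.* Take $H=M$ and $L=2n-1-M$. Since $M\ge n+1$ and $3M\ge4n-2$, we have $0\le L\le n-2$ and $L\le M/2$.

Suppose that $v=o(m^{2/M})$ along a sequence. Choose $\theta\to0$ with $v\theta^2\to0$ and $m\theta^M\to\infty$. Lemma B.2 gives $B\to0$, which contradicts $B\ge b_0\ge c$. ∎

The last proof uses the following case of the two-constants theorem [12, Section 4.3]. For every $R>1$ there is $\alpha\in(0,1)$ with this property: if an entire function is bounded by $a$ on $[-1,1]$ and by $a'\ge a$ on $|t|\le2R$, then it is bounded by $a^\alpha(a')^{1-\alpha}$ on $|t|\le R$.

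*Proof of Proposition 3.4.* Write $n=3h$ with $h\ge2$, so that $M=4h$. This time take $L=2h$ and $H=4h-1$.

Suppose that $v=o((m\log m)^{1/(2h)})$ along a sequence. Choose $T\ge1$ with $v^h/\sqrt m=o(T)$ and $T=o(\sqrt{\log m})$, and put $\theta=(T\sqrt m)^{-1/(2h)}$. Then
$$v\theta^2\to0,\qquad m^{-1/2}\theta^{-L}=T,\qquad m^{-1}\theta^{-H}=T^2\theta\to0 .$$
Lemma B.2 gives $B=O(T)$. Consequently, $\Gamma(\boldsymbol z)=e^{O(T^2)}=m^{o(1)}$ whenever $z_k=O(\theta^{-k}/m)$ for all $k$.

Let $\boldsymbol e=(0,\dots,0,r_L\theta^{-L}/m)$. For real $\tau,u$ and complex $t$, define
$$\mathcal G(\tau,t,u)=G(\tau\theta,t\boldsymbol e,u\theta^{-n}/m),\qquad\Psi(t)=\mathcal G(0,t,0),\qquad Q(\tau)=\sum_{k<L}r_kb_k\theta^{-k}(i\tau)^{n-k}.$$
The entire function $\Psi$ satisfies $\Psi(0)=1$, and by (B.5) it is at most $m^{o(1)}$ in modulus on bounded sets. The polynomial $Q$ has coefficients $O(T)$ and is divisible by $\tau^{h+1}$. Its leading coefficient $r_0b_0i^n$ is bounded away from zero.

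Suppose that $\tau$, $t$ and $u\tau^h$ are bounded and that $|\tau|\ge\theta^{1/2}$. Then $s=u\theta^{-n}/m=uT^2\theta^h$ tends to zero, and
$$s\boldsymbol r(\tau\theta)=u(i\tau)^h\boldsymbol e+\boldsymbol z',\qquad m\boldsymbol b\cdot\boldsymbol z'=uQ(\tau),\qquad\sqrt m\,|\boldsymbol z'|=O(T\theta).$$
Points 4 and 3 of Lemma B.1 give, uniformly in this range,
$$\mathcal G(\tau,t,u)=e^{-uQ(\tau)}\,\mathcal G\big(\tau,t-u(i\tau)^h,0\big)+O\big(\theta|\tau|^{-2h}m^{o(1)}\big).\tag{B.6}$$

**Step 1: $\Psi\to1$ locally uniformly.** Let $K=\lfloor\theta^{-1/(10h+4)}\rfloor$, which exceeds a positive power of $m$. Take $u=aK^{4h}$ with $a\in[-1,1]$, and $\tau\in\{K^{-4},K^{-5}\}$. These values lie in the range of (B.6), and $uQ(\tau)=O(TK^{-4})$. By (B.6) and Point 2,
$$\mathcal G(\tau,0,\pm u)=\Psi\big(\mp u(i\tau)^h\big)+O(K^{-4}m^{o(1)}).\tag{B.7}$$
For $\tau=K^{-5}$, the argument of $\Psi$ has modulus at most $K^{-h}\le K^{-2}$. Moreover, $\Psi(w)+\Psi(-w)=2+O(|w|^2m^{o(1)})$ for $|w|\le1$. Both numbers $1-\operatorname{Re}\mathcal G(\tau,0,\pm u)$ are non-negative, so
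$$1-\operatorname{Re}\mathcal G(K^{-5},0,u)=O(K^{-4}m^{o(1)}).$$
Every characteristic function $\phi$ satisfies
$$|1-\phi(K\tau)|^2\le2\big(1-\operatorname{Re}\phi(K\tau)\big)\le2K^2\big(1-\operatorname{Re}\phi(\tau)\big).$$
Hence $\mathcal G(K^{-4},0,u)=1+O(K^{-1}m^{o(1)})$. By (B.7), $|\Psi-1|\le m^{-c}$ on the segment $i^h[-1,1]$. The two-constants theorem, after a rotation, proves the claim.

**Step 2: the contradiction.** Fix a real $\tau\ne0$. Point 2 gives $\mathcal G(\tau,0,0)\to1$. Point 1, Step 1 and (B.6) give, uniformly for bounded real $t$ and $u$,
$$e^{-u\operatorname{Re}Q(\tau)}\,\big|\mathcal G\big(\tau,t-u(i\tau)^h,0\big)\big|\le1+o(1).\tag{B.8}$$

*Case 1: $h$ even.* Take $u=\pm1$ and $t=u(i\tau)^h$, which is real. Then (B.8) gives $\operatorname{Re}Q(\tau)\to0$ for every real $\tau$, so all coefficients of $\operatorname{Re}Q$ tend to zero. But $n$ is even, so its leading coefficient is $\pm r_0b_0$. This contradicts (B.4).

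*Case 2: $h$ odd.* Write $(i\tau)^h=i\kappa$ with $\kappa$ real, and consider the entire function
$$\chi(w)=\mathcal G(\tau,w,0)\exp\big(-iw\operatorname{Re}Q(\tau)/\kappa\big).$$
With $w=t-iu\kappa$, inequality (B.8) says that $|\chi|\le1+o(1)$ on bounded sets. Also $\chi(0)\to1$. By Montel's theorem and the maximum principle, $\chi\to1$ locally uniformly. Now (B.6) yields, uniformly for bounded real $u$,
$$\mathcal G(\tau,0,u)=e^{-iu\operatorname{Im}Q(\tau)}\chi(-iu\kappa)+o(1)=e^{-iu\operatorname{Im}Q(\tau)}+o(1).$$

Let $1/u$ be the largest modulus of a coefficient of $\operatorname{Im}Q$. Since $n$ is odd, the leading coefficient is $\pm r_0b_0$, so $u$ is bounded. Along a subsequence, $u\operatorname{Im}Q$ converges to a non-zero real polynomial $Q_*$ divisible by $\tau^2$. By Lévy's theorem, $e^{-iQ_*}$ is a characteristic function of modulus one. Thus $Q_*$ is linear, a contradiction. ∎

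## References

[1] C. Blier-Wong. Stochastic representation of Sarmanov copulas. arXiv:2601.09016, 2026.

[2] C. Blier-Wong, H. Cossette, E. Marceau. Stochastic representation of FGM copulas using multivariate Bernoulli random variables. *Comput. Statist. Data Anal.* 173:107506, 2022.

[3] C. Blier-Wong, H. Cossette, E. Marceau. Exchangeable FGM copulas. *Adv. Appl. Probab.* 56:205–234, 2024.

[4] H. Cossette, E. Marceau, A. Mutti, P. Semeraro. Generalized FGM dependence: geometrical representation and convex bounds on sums. *Statist. Papers* 66:149, 2025.

[5] N. Gaffke, L. Rüschendorf. On a class of extremal problems in statistics. *Math. Operationsforsch. Statist. Ser. Optim.* 12:123–135, 1981.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30, 1963.

[7] M. Kitagawa, M. Ueda. Squeezed spin states. *Phys. Rev. A* 47:5138–5143, 1993.

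[8] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113:221–253, 1999.

[9] A. Mutti, P. Semeraro. Symmetric Bernoulli distributions and minimal dependence copulas. *J. Multivariate Anal.* 212:105545, 2026. arXiv:2309.17346.

[10] R. B. Nelsen, J. J. Quesada-Molina, J. A. Rodríguez-Lallena. Bivariate copulas with cubic sections. *J. Nonparametr. Stat.* 7:205–220, 1997.

[11] G. Puccetti, R. Wang. Extremal dependence concepts. *Statist. Sci.* 30:485–517, 2015.

[12] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[13] A. Sancetta, S. Satchell. The Bernstein copula and its applications to modeling and approximations of multivariate distributions. *Econometric Theory* 20:535–562, 2004.

[14] M. Úbeda-Flores. Multivariate copulas with cubic sections in one variable. *J. Nonparametr. Stat.* 20:91–98, 2008.
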